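\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\mass}{\mathsf{p}}
\newcommand{\ed}[1]{\langle #1\rangle}

\title{\bf A Generic Central Limit Theorem for\\ Sliced Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem for the quadratic sliced Wasserstein barycenter (SWB) of distributions observed through $n$ samples each, in every dimension and without regularization. The marginals are finite mixtures of atoms and of Lipschitz images of positive continuous densities on convex bodies. In almost every direction one marginal must have a bounded projected density, with a bound that is integrable over directions. Nothing is assumed about the barycenter itself. For almost every choice of the log-densities, for example under any Gaussian process with full support, the empirical SWB is asymptotically normal at rate $\sqrt n$ and semiparametrically efficient. At the same points, Dirichlet process priors with bounded base densities give a Bernstein--von Mises theorem. For a response with connected support, the generalized likelihood of multiple distribution--distribution regression is then asymptotically normal as well. The exceptional set cannot be removed: normality fails for three uniform scalar predictors in $\RR^3$. Finally, we compute the derivative of the SWB in an explicit model and show that differentiation through the unrolled particle solver converges to a different limit, which can have the opposite sign.
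\end{abstract}

\noindent{\it Keywords:} Optimal Transport, Semiparametric Efficiency, Bernstein--von Mises Theorem, Distribution Regression, Unrolled Optimization

\section{Introduction}

We develop a limit theory for the sliced Wasserstein barycenter \citep{rabin,bonneel} (SWB) of several multivariate distributions, each observed through a sample. The motivation is the multiple distribution--distribution regression (MDDR) of \citet{nnm}, in which the fitted distribution is the SWB of push-forwards of the predictors. Their theory assumes that the SWB is unique and stable. For the quadratic cost, it then bounds the sampling error of the generalized likelihood by $\mathcal O(n^{-1/8})$. Uncertainty quantification for a fitted distribution requires more than a bound. It requires the law of the sampling error and a way to estimate that law.

The difficulty is that the SWB solves an infinite-dimensional problem with a positivity constraint. It can be singular even for very simple marginals, so there is no evident equation to which the implicit function theorem applies. We show that asymptotic normality can in fact fail. In MDDR, however, the predictor distributions are themselves random, so it is enough to understand almost every tuple of marginals.

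Our main result is that, for almost every tuple, the empirical quadratic SWB is asymptotically linear, normal and efficient. At the same tuples, Dirichlet process credible balls and bootstrap confidence balls have asymptotically exact coverage. The assumptions concern only the marginals. They are finite mixtures of atoms and of Lipschitz images of positive continuous densities, and together they must be diffuse in almost every direction (Assumptions~\ref{as:pieces} and~\ref{as:diffuse}). Separated clusters and predictors of lower dimension than the response are allowed. ``Almost every'' refers to a random series law for the log-densities, such as any Gaussian process with full support.

The proof uses no regularity of the barycenter. The objective is jointly convex in the barycenter and the marginals. We deduce that squared increments of the SWB are bounded by second differences of a convex function. Alexandrov's theorem then gives a derivative almost everywhere on each finite-dimensional submodel. A second inequality shows that the SWB is Lipschitz, in a weighted empirical process norm, under perturbations that preserve the masses of the mixture components. Matching these masses exactly transfers the derivative from submodels to empirical distributions.

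We also ask whether the derivative of the SWB can be computed by unrolling the particle solver, as is done in MDDR. In an explicit model it cannot, even when the solver finds a global minimizer and the numbers of samples, atoms and projections all diverge.

Limit laws are known for sliced distances \citep{manole,goldfeld}. For the SWB, \citet{portales} bound the excess objective value of an empirical barycenter with $M$ atoms by $\mathcal O(\sqrt{M/n})$. \citet{diaz} derive optimality conditions and treat Gaussian marginals. For other transport barycenters, central limit theorems are available in one dimension \citep{pz,ac}, for Gaussian families \citep{ac,kss}, and under entropic regularization \citep{cek}. These describe fluctuations caused by sampling the marginals from a population. When fixed marginals are observed through samples, the bounds of \citet{cdm} for the Wasserstein barycenter deteriorate with the dimension, and \citet{chizat} obtains a dimension-free exponent by regularizing. We know of no earlier limit law for the SWB in dimension $d\ge2$.

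Two ideas come from earlier work. Strong convexity along mixtures as a route to stability of barycenters is the approach of \citet{cdm}. The use of finite-dimensional sections to differentiate almost everywhere in a Banach space goes back to work on Lipschitz maps \citep{aronszajn,phelps}. The form of our conclusion, valid for almost every draw from a prior, is that of \citet{doob}.

Section~\ref{sec:background} recalls the SWB and MDDR. Section~\ref{sec:main} states the limit theorems. Section~\ref{sec:model} studies the explicit model, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the supplementary material.

For notation, $f\sharp\mu$ is the push-forward of $\mu$ by $f$, and $\theta\sharp\mu$ is its push-forward by $x\mapsto\theta^\top x$. We write $Q_\mu$ for a quantile function, $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$, and $\mathbf e_k$ for the coordinate vectors. The symbol $\EE_\theta$ denotes the uniform average over $\mathbb S^{d-1}$, and $\Rightarrow$ denotes weak convergence. The measure with density $g$ with respect to $F$ is written $gF$.

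\section{Background}\label{sec:background}

Let $d\ge2$. The sliced Wasserstein distance on $\PP_p(\RR^d)$ is given by
\[
\SW_p^p(H,G)=\EE_\theta W_p^p(\theta\sharp H,\theta\sharp G),
\qquad W_p^p(\mu,\nu)=\int_0^1|Q_\mu-Q_\nu|^p .
\]
Consider a tuple of predictor distributions $F=(F_1,\dots,F_K)$ on spaces $\XX_1,\dots,\XX_K$, maps $f_k:\XX_k\to\RR^d$, and weights $\pi$ in the simplex. A barycenter of $F$ is a minimizer over $H\in\PP_2(\RR^d)$ of
\begin{equation}\label{eq:J}
J(H,F)=\sum_{k=1}^K\pi_k\,\SW_2^2(H,f_k\sharp F_k).
\end{equation}
We denote it by $\bar F$. The generalized likelihood of MDDR for a response $G$ is $\exp\{-w\,\SW_2^2(\bar F,G)\}$, where $w>0$. The maps and weights are fixed throughout Section~\ref{sec:main}.

Suppose that the $f_k$ take values in $B_r$. Fix any $R\ge\sqrt d\,r$ and put $I=[-R,R]$. Barycenters exist and are all supported in $B_R$ (Lemma~\ref{lem:local}), so for such $R$ the restriction to $\PP(B_R)$ used by \citet{nnm} changes nothing. We represent $H\in\PP(B_R)$ by its projected distribution functions
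\[
\Rad H(\theta,t)=H\{x:\theta^\top x\le t\},\qquad(\theta,t)\in\mathbb S^{d-1}\times I .
\]
The map $\Rad$ is affine, and it is injective by the Cram\'er--Wold theorem.

\section{Limit Theory for the Sliced Wasserstein Barycenter}\label{sec:main}

\subsection{Sampling Model}

\begin{assumption}[Finite mixtures]\label{as:pieces}
Each $\XX_k$ is a disjoint union of finitely many pieces. A piece is either a convex body in some Euclidean space, carrying Lebesgue measure, or a single point, carrying unit mass. The resulting measure on $\XX_k$ is denoted by $\lambda_k$. The map $f_k$ is Lipschitz on each piece.
\end{assumption}

\begin{assumption}[Diffuse projections]\label{as:diffuse}
There is a measurable function $\Lambda\ge1$ on $\mathbb S^{d-1}$ with $\EE_\theta\Lambda(\theta)<\infty$ such that, for almost every $\theta$, the measure $\theta\sharp f_k\sharp\lambda_k$ has a density bounded by $\Lambda(\theta)$ for at least one $k$ with $\pi_k>0$.
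\end{assumption}

Assumption~\ref{as:diffuse} holds with constant $\Lambda$ if one $f_k\sharp\lambda_k$ of positive weight has a bounded density on $\RR^d$. The other marginals may then be discrete. It also holds in the linear model $f_k(x)=A_kx+b_k$, with full-dimensional pieces in each predictor space, whenever $\Sigma=\sum_k\pi_kA_kA_k^\top$ has rank at least two. In that case one can take $\Lambda(\theta)=C(\theta^\top\Sigma\theta)^{-1/2}$.

Let $\XX$ be the disjoint union of the $\XX_k$, and let $\Omega=C(\XX)$ carry the supremum norm. A log-density $\omega\in\Omega$ defines the tuple
\[
F^\omega_k(\mathrm dx)=\frac{e^{\omega(x)}\lambda_k(\mathrm dx)}{\int e^{\omega}\,\mathrm d\lambda_k},\qquad k=1,\dots,K .
\]
We identify a tuple with the measure on $\XX$ whose restriction to $\XX_k$ is its $k$th entry. For $F=F^\omega$, we observe independent $X_{ik}\sim F_k$, $i\le n$, $k\le K$, with empirical distributions $\hat F=(\hat F_1,\dots,\hat F_K)$. The barycenter of $\hat F$ need not be unique, and $\bar F_n$ denotes any measurable choice.

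Errors are measured in the Hilbert space $\HH$ of functions on $\mathbb S^{d-1}\times I$ with
\[
\|x\|^2=\EE_\theta\Big[\Lambda(\theta)^{-1}\int_Ix(\theta,t)^2\,\mathrm dt\Big]<\infty .
\]
For constant $\Lambda$, the quantity $\|\Rad H-\Rad H'\|^2$ is a multiple of the energy distance. In all cases $\HH$ embeds continuously in $L^1$, and the $L^1$ norm of $\Rad H-\Rad H'$ is $\SW_1(H,H')$. For every $\varphi\in C^\infty(\RR^d)$, the integral $\int\varphi\,\mathrm dH$ is a continuous affine functional of $\Rad H$ (Supplementary Material~\ref{sec:prelim}).

\subsection{Asymptotic Normality and Efficiency}

Write $\BB(\omega)=\Rad\bar F^\omega\in\HH$. We call $\omega$ a \emph{differentiability point} if there is a sequence $\zeta_1,\zeta_2,\dots$ with dense span in $\Omega$ such that, for every $m$, the map $x\mapsto\BB(\omega+\sum_{j\le m}x_j\zeta_j)$ is differentiable at $0\in\RR^m$.

\begin{theorem}[Generic differentiability]\label{thm:generic}
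Under Assumptions~\ref{as:pieces} and~\ref{as:diffuse}, the barycenter $\bar F^\omega$ is unique for every $\omega\in\Omega$. Let
\begin{equation}\label{eq:series}
\omega=\omega_0+\sum_{j\ge1}\xi_j\zeta_j,
\end{equation}
where $\omega_0\in\Omega$, the $\zeta_j$ have dense span in $\Omega$, the $\xi_j$ are independent and have Lebesgue densities, and the series converges in $\Omega$ almost surely. Then $\omega$ is almost surely a differentiability point.
\end{theorem}

See Supplementary Material~\ref{sec:pfgeneric} for the proof. Every Gaussian measure with full support in $\Omega$ has the form \eqref{eq:series} \citep[Sections 3.5--3.6]{bogachev}. The law \eqref{eq:series} only describes the size of the set of differentiability points. In the next results $\omega$ is fixed, and no procedure uses that law.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let Assumptions~\ref{as:pieces} and~\ref{as:diffuse} hold, and let $F=F^\omega$ for a differentiability point $\omega$. There is $\psi\in L^2(F;\HH)$, with $\int\psi\,\mathrm dF_k=0$ for each $k$, such that
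\begin{equation}\label{eq:clt}
\sqrt n\,(\Rad\bar F_n-\Rad\bar F)=\frac1{\sqrt n}\sum_{k=1}^K\sum_{i=1}^n\psi(X_{ik})+o_P(1)\ \Rightarrow\ Z\quad\text{in }\HH,
\end{equation}
where $Z$ is a nonzero centered Gaussian element. Moreover,
\begin{equation}\label{eq:pathwise}
\frac{\mathrm d}{\mathrm dt}\BB(\omega+tg)\Big|_{t=0}=\int\psi g\,\mathrm dF\qquad\text{for all }g\in\Omega .
\end{equation}
Consequently, the plug-in estimator of every continuous linear functional of $\Rad\bar F$ is regular and asymptotically efficient in the model $\{F^{\omega'}:\omega'\in\Omega\}$.
\end{theorem}

This is proved in Supplementary Material~\ref{sec:pfclt}. In particular, the moments of the empirical barycenter are jointly asymptotically normal, and $\sqrt n\,\SW_1(\bar F_n,\bar F)\Rightarrow\|Z\|_{L^1}$. All choices of the empirical barycenter agree up to $o_P(n^{-1/2})$.

\subsection{Posterior Inference and the Generalized Likelihood}

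Inference does not require a formula for $\psi$. Give the $F_k$ independent Dirichlet process priors $\mathrm{DP}(\alpha_k)$, where $\alpha_k$ has a bounded density with respect to $\lambda_k$. We allow $\alpha_k=0$, which gives the Bayesian bootstrap. Draw $F_k^*\sim\mathrm{DP}(\alpha_k+n\hat F_k)$ independently from the posteriors, and let $\bar F^*$ be any measurable choice of barycenter of $F^*$.

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
Under the assumptions of Theorem~\ref{thm:clt}, the conditional law of $\sqrt n(\Rad\bar F^*-\Rad\bar F_n)$ given the data converges in probability to the law of $Z$, in the bounded Lipschitz metric on $\HH$. If $\tau\in(0,1)$ and $r_n$ is the posterior $\tau$-quantile of $\|\Rad\bar F^*-\Rad\bar F_n\|$, then
\[
\mathbb P\big(\|\Rad\bar F-\Rad\bar F_n\|\le r_n\big)\to\tau .
\]
Both statements also hold when the $F_k^*$ are obtained from independent nonparametric bootstrap samples.
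\end{theorem}

\begin{corollary}\label{cor:lik}
Under the assumptions of Theorem~\ref{thm:clt}, let $G\in\PP(B_R)$ have connected support. Let $\hat G$ be the empirical distribution of $n$ further independent draws from $G$. Then, for some $\sigma^2\ge0$,
\[
\sqrt n\Big[\exp\{-w\,\SW_2^2(\bar F_n,\hat G)\}-\exp\{-w\,\SW_2^2(\bar F,G)\}\Big]\Rightarrow\mathcal N(0,\sigma^2).
\]
\end{corollary}

The proofs are in Supplementary Materials~\ref{sec:pfbvm} and~\ref{sec:pflik}. Suppose that the predictors of a regression unit have log-densities drawn from a law \eqref{eq:series}. For each fixed regression parameter that satisfies the two assumptions, these conclusions then hold for almost every unit.

\section{An Explicit Model}\label{sec:model}

Let $\mu$ be a compactly supported, atomless, rotation-invariant distribution on $\RR^d$, and let $\rho$ be the law of its first coordinate. We take $K=d$ scalar predictors and map them to the coordinate axes:
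\begin{equation}\label{eq:model}
F_k=\rho,\qquad f_k(x)=a_kx\,\mathbf e_k,\qquad\pi_k=1/d,\qquad a\in(0,\infty)^d .
\end{equation}
Put $\chi_a(\theta)=d^{-1}\sum_ka_k|\theta_k|$ and $s_0=\EE_\theta|\theta_1|$.

\begin{proposition}\label{prop:explicit}
Suppose that $S=\mathrm{diag}(s_1,\dots,s_d)$ has positive diagonal and satisfies
\begin{equation}\label{eq:fixed}
\EE_\theta\big[\chi_a(\theta)\,\theta_j^2/|S\theta|\big]=1/d,\qquad j=1,\dots,d .
\end{equation}
Then $S\sharp\mu$ is the unique barycenter in model \eqref{eq:model}. At $a=\mathbf 1$, equation \eqref{eq:fixed} is solved by $s_1=\dots=s_d=s_0$. This solution extends smoothly to nearby $a$, with
\begin{equation}\label{eq:true}
\frac{\partial\log s_j}{\partial a_k}\Big|_{a=\mathbf 1}=\frac{1+(d+3)\delta_{jk}}{2d+3}.
\end{equation}
\end{proposition}

The proof is in Supplementary Material~\ref{sec:pfexplicit}. Equation \eqref{eq:fixed} has the same form as the covariance equation of \citet[Proposition 4]{diaz} for Gaussian marginals.

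\subsection{An Exceptional Point}

\begin{theorem}\label{thm:exception}
Let $d=K=3$, $\XX_k=[-1,1]$, $f_k(x)=x\mathbf e_k$, $\pi_k=1/3$ and $\omega=0$. Assumptions~\ref{as:pieces} and~\ref{as:diffuse} hold with $\Lambda=\sqrt3$, and $\bar F$ is uniform on the sphere of radius $1/2$. The sequence $\sqrt n(\Rad\bar F_n-\Rad\bar F)$ is bounded in probability, but no subsequence converges in law to a Gaussian element of $\HH$, with any mean and covariance.
\end{theorem}

Thus Theorem~\ref{thm:generic} does not extend to every $\omega$, even with uniform predictors and linear maps. Sampling noise can move mass off the sphere, but it cannot make the mass off the sphere negative. The proof is in Supplementary Material~\ref{sec:pfexception}.

\subsection{Unrolled Differentiation}

The particle solver represents the barycenter as $H_z=M^{-1}\sum_{i\le M}\delta_{z_i}$. It fixes independent uniform directions $\theta^1,\dots,\theta^L$, with $L\ge d$, and minimizes
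\[
\cE(z,a)=\frac1L\sum_{l=1}^L\sum_{k=1}^K\pi_kW_2^2(\theta^l\sharp H_z,\theta^l\sharp f_k\sharp\hat F_k).
\]
Call $z$ \emph{tie-free} if its atoms have distinct projections in each of the $L$ directions. Let $r_{il}$ be the rank of $z_i$ in direction $\theta^l$, and let $\hat Q_{k,\theta}$ be the quantile function of $\theta_kX$ for $X\sim\hat F_k$. In model \eqref{eq:model}, at a tie-free point,
\begin{equation}\label{eq:grad}
\frac M2\nabla_{z_i}\cE=\Sigma_Lz_i-\frac1d\sum_ka_ky_{ik},
\qquad y_{ik}=\frac1L\sum_l\theta^l\,M\!\int_{(r_{il}-1)/M}^{r_{il}/M}\hat Q_{k,\theta^l},
\end{equation}
where $\Sigma_L=L^{-1}\sum_l\theta^l(\theta^l)^\top$ is almost surely invertible. Unrolling differentiates the iterates in $a$ while treating the ranks at each iteration as constants. Define $\dot z_{ik}=(d\Sigma_L)^{-1}y_{ik}$.

\begin{theorem}\label{thm:unroll}
Consider model \eqref{eq:model} at $a=\mathbf 1$.
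\begin{enumerate}
\item[(i)] Suppose that gradient descent $z\leftarrow z-\eta\frac M2\nabla_z\cE$, with $0<\eta<2/\|\Sigma_L\|_{\rm op}$, converges to a tie-free point. Then the unrolled derivative of $z_i$ in $a_k$ converges to $\dot z_{ik}$, evaluated at that point. The same holds for Adam, with constant step size and a positive stabilizing constant, if its iterates converge to a tie-free point and its unrolled derivatives converge.
\item[(ii)] Let $n,M,L\to\infty$ with $M\le n$, and let $z$ be a global minimizer of $\cE(\cdot,\mathbf 1)$. Almost surely, $z$ is tie-free and $H_z\Rightarrow\bar F$. However, the derivative of $\frac12\log\int x_j^2\,\mathrm dH_z$ along $(\dot z_{ik})_{i\le M}$ converges to
\begin{equation}\label{eq:wrong}
\frac{1+\delta_{jk}}{d+1},
\end{equation}
whereas the derivative of $\frac12\log\int x_j^2\,\mathrm d\bar F$ in $a_k$ is \eqref{eq:true}.
\end{enumerate}
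\end{theorem}

The proof is in Supplementary Material~\ref{sec:pfunroll}. The two derivatives agree for a common rescaling of all predictors. For a change of $a$ with zero sum, the unrolled derivative is the true one multiplied by $(2d+3)/\{(d+1)(d+3)\}$. This factor is $7/15$ for $d=2$ and about $0.09$ for $d=20$. For the moment $\int(x_1^2-3x_2^2)\,\mathrm d\bar F$, the two derivatives in $a_1$ have opposite signs in every dimension.

Sorting does give consistent subgradients of sliced objectives under suitable conditions \citep{le}. The derivative of a minimizer involves second derivatives of the objective, to which changes of rank contribute. A related bias is known for simulators with discontinuities \citep{suh}. A Metropolis-adjusted sampler remains valid with such a gradient, since only its proposal is affected.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:pieces} and~\ref{as:diffuse}, and for almost every choice of densities, the quadratic SWB is a regular statistical parameter. Its plug-in estimator is asymptotically normal and efficient, and barycenters of Dirichlet process draws give calibrated credible sets. The first-order theory is therefore the same as for an ordinary mean, although the barycenter may be singular.

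The results have limits. We do not characterize the exceptional set, and the convergence is not claimed to be uniform in $\omega$. The theory covers the quadratic cost, compact supports and exact minimizers, and it excludes tuples in which every marginal is discrete. The Bernstein--von Mises theorem concerns the fitted distribution at a given regression parameter.

Two further problems are a limit theorem for the generalized posterior of the regression parameter as the number of units grows, and a particle method that computes the derivative of the SWB consistently.

\clearpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

\section{Proofs}

\subsection{Preliminaries}\label{sec:prelim}

Constants $C$ may change from line to line. They may depend on the pieces, on $f$, $\pi$, $R$ and $\Lambda$, and on an upper bound for the supremum norms of the log-densities involved.

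\begin{lemma}\label{lem:local}
Every tuple $F$ of probability measures has a barycenter. Every barycenter is supported in $B_R$ and has mean $\sum_k\pi_k\int f_k\,\mathrm dF_k$.
\end{lemma}

\begin{proof}
We use the descent step of \citet[Proposition 3]{diaz}, with a randomization to allow atoms. Put $q_\theta=\sum_k\pi_kQ_{\theta\sharp f_k\sharp F_k}$. Up to an additive constant,
\begin{equation}\label{eq:proj}
J(H,F)=\EE_\theta\int_0^1(Q_{\theta\sharp H}-q_\theta)^2 .
\end{equation}
Let $X\sim H$. Let $U_\theta$ be the randomized probability integral transform of $\theta^\top X$, using one independent uniform variable for all $\theta$. Put $Y_\theta=q_\theta(U_\theta)$ and $X'=d\,\EE_\theta[\theta Y_\theta]$. The right side of \eqref{eq:proj} equals $\EE\,\EE_\theta(\theta^\top X-Y_\theta)^2$.

The function $\theta\mapsto\theta^\top X'$ is the orthogonal projection of $\theta\mapsto Y_\theta$ onto the linear functions. Hence $|X'|^2/d\le\EE_\theta Y_\theta^2\le r^2$, and the law $H'$ of $X'$ satisfies
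\[
J(H',F)\le J(H,F)-d^{-1}\EE|X-X'|^2 .
\]
Thus the infimum may be taken over the compact set $\PP(B_R)$, on which $J(\cdot,F)$ is continuous. For a minimizer, $X=X'$ almost surely. Taking expectations gives the mean.
\end{proof}

\paragraph{Test functions.} Cut off $\varphi\in C^\infty(\RR^d)$ outside $B_R$ and apply Fourier inversion in polar coordinates. This gives $\varphi(x)=\EE_\theta\varphi_\theta(\theta^\top x)$ on $B_R$, with $\varphi_\theta'$ uniformly bounded. Therefore
\[
\int\varphi\,\mathrm d(H-H')=-\EE_\theta\int_I\varphi'_\theta(t)\,(\Rad H-\Rad H')(\theta,t)\,\mathrm dt .
\]
This functional is continuous on $\HH$, because $\|x\|_{L^1}^2\le2R\,(\EE_\theta\Lambda)\|x\|^2$.

\paragraph{A formula for the cost.} If two laws on $I$ have distribution functions $u$ and $b$, then
\begin{equation}\label{eq:hinge}
\tfrac12W_2^2=\iint_{I^2}(u(s)-b(t))_+\,\mathrm ds\,\mathrm dt-\iint_{I^2\cap\{t<s\}}(u(s)-b(t))\,\mathrm ds\,\mathrm dt .
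\end{equation}
This is a form of a known identity \citep[Section 2]{bobkov}. To obtain it, apply $\frac12(y-x)_+^2=\iint_{s<t}1\{x\le s,\ t<y\}$ and its mirror image to the quantile coupling, and use $(-x)_+=x_+-x$. The last integral in \eqref{eq:hinge} is linear in $(u,b)$. The formula also shows that $J(H,\cdot)$ is Lipschitz in total variation, uniformly over $H\in\PP(B_R)$.

\paragraph{Projected distribution functions.} Denote the pieces by $\XX_c$, and let $f$ equal $f_k$ on $\XX_k$. For $F=F^\omega$, put
\[
A_{c,\theta,t}=\{x\in\XX_c:\theta^\top f(x)\le t\},\qquad p_c=F(\XX_c),\qquad b_{c,\theta}(t)=F(A_{c,\theta,t})/p_c .
\]
The index $c$ always denotes a piece, and $k$ always denotes a predictor. The distribution function of $\theta\sharp f_k\sharp F_k$ is $b_{k,\theta}=\sum_{\XX_c\subset\XX_k}p_cb_{c,\theta}$.

For the index $k$ given by Assumption~\ref{as:diffuse}, the function $b_{k,\theta}$ increases from $0$ to $1$ on $I$ with slope at most $C\Lambda(\theta)$. Hence, for Borel $\varphi\ge0$,
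\begin{equation}\label{eq:lower}
\int_I\varphi(b_{k,\theta}(t))\,\mathrm dt\ge\frac1{C\Lambda(\theta)}\int_0^1\varphi(u)\,\mathrm du .
\end{equation}
The same bound holds for the average of two tuples of the form $F^\omega$.

Let $h\ge2$ bound the dimensions of the pieces. Put $\beta=\frac12(1-1/h)\in(0,\frac12)$ and $\ed u=\min(u,1-u)$. For all $c$ and $\theta$,
\begin{equation}\label{eq:upper}
\int_{\{0<b_{c,\theta}<1\}}\varphi(b_{c,\theta}(t))\,\mathrm dt\le C\int_0^1\varphi(u)\ed u^{-2\beta}\,\mathrm du .
\end{equation}
For a point piece, the left side is zero. In a convex body of dimension $h_c$, the relative isoperimetric inequality bounds the relative perimeter of a nontrivial set $A$ below by $C^{-1}\min(\mathrm{vol}\,A,\mathrm{vol}\,A^c)^{1-1/h_c}$ \citep[Chapter 3]{afp}. The density of $F$ is bounded above and below, and $|\nabla(\theta^\top f)|\le C$. The coarea formula therefore gives
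\[
b_{c,\theta}(t_2)-b_{c,\theta}(t_1)\ge C^{-1}\int_{t_1}^{t_2}\ed{b_{c,\theta}(t)}^{2\beta}\,\mathrm dt,\qquad t_1<t_2 .
\]
Thus $b'_{c,\theta}\ge C^{-1}\ed{b_{c,\theta}}^{2\beta}$ almost everywhere. Every distribution function satisfies $\int\varphi(b)b'\,\mathrm dt\le\int_0^1\varphi$, and \eqref{eq:upper} follows.

\subsection{Proof of Theorem~\ref{thm:generic}}\label{sec:pfgeneric}

Let $V(\omega)=\min_HJ(H,F^\omega)$. This function is locally Lipschitz on $\Omega$.

\begin{lemma}[Second-difference inequality]\label{lem:second}
For every ball in $\Omega$ there are $C_1,C_2>0$ with the following property. If $\omega\pm g$ lie in the ball and $H^\pm$ are any barycenters of $F^{\omega\pm g}$, then
\[
\|\Rad H^+-\Rad H^-\|^2\le C_1\{V(\omega+g)+V(\omega-g)-2V(\omega)\}+C_2\|g\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Write $F^\pm=F^{\omega\pm g}$, $F^0=(F^++F^-)/2$ and $H^0=(H^++H^-)/2$. Denote the corresponding projected distribution functions of the marginals by $b^\pm_{k,\theta}$ and $b^0_{k,\theta}$. Taylor expansion of the densities gives
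\[
\|F^0-F^\omega\|_{\rm TV}\le C\|g\|_\infty^2,\qquad\delta:=\sup_{k,\theta,t}|b^+_{k,\theta}(t)-b^-_{k,\theta}(t)|\le C\|g\|_\infty .
\]
Since $V(\omega)\le J(H^0,F^\omega)\le J(H^0,F^0)+C\|g\|_\infty^2$, we have
\begin{align}
\Delta&:=J(H^+,F^+)+J(H^-,F^-)-2J(H^0,F^0)\nonumber\\
&\le V(\omega+g)+V(\omega-g)-2V(\omega)+C\|g\|_\infty^2 .\label{eq:gap}
\end{align}
Put
\[
x_k=\Rad H^0(\theta,s)-b^0_{k,\theta}(t),\qquad
y_k=\tfrac12(\Rad H^+-\Rad H^-)(\theta,s)-\tfrac12(b^+_{k,\theta}-b^-_{k,\theta})(t).
\]
By \eqref{eq:hinge} and the identity $(x+y)_++(x-y)_+-2x_+=(|y|-|x|)_+$,
\[
\Delta=2\sum_k\pi_k\,\EE_\theta\iint_{I^2}(|y_k|-|x_k|)_+\,\mathrm ds\,\mathrm dt .
\]
Every term is nonnegative. Moreover,
\[
|y_k|\ge y_*(\theta,s):=\tfrac12\big(|\Rad H^+-\Rad H^-|(\theta,s)-\delta\big)_+\in[0,\tfrac12].
\]
For the index $k$ of Assumption~\ref{as:diffuse}, inequality \eqref{eq:lower} gives $\int_I(y_*-|x_k|)_+\,\mathrm dt\ge y_*^2/\{C\Lambda(\theta)\}$. Hence $\|y_*\|^2\le C\Delta$. Combining this with \eqref{eq:gap} and $|\Rad H^+-\Rad H^-|^2\le8y_*^2+2\delta^2$ proves the lemma.
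\end{proof}

Taking $g=0$ proves uniqueness. The lemma also shows that $\BB$ is continuous on $\Omega$.

We now use three classical theorems. A convex function on an open convex subset of $\RR^m$ has a second-order Taylor expansion almost everywhere (Alexandrov; see \citealp[Section 6.4]{eg}). A Lipschitz map from a subset of $\RR^m$ to a Hilbert space extends to $\RR^m$ with the same constant (Kirszbraun). A Lipschitz map from $\RR^m$ to a Hilbert space is differentiable almost everywhere (Rademacher). For the last two, see \citet[Chapters 1 and 6]{bl}.

Fix $\omega'\in\Omega$, an integer $m$ and an open ball $U\subset\RR^m$. Put $\omega_x=\omega'+\sum_{j\le m}x_j\zeta_j$ and $\Phi(x)=\BB(\omega_x)$. By Lemma~\ref{lem:second}, for large enough $C_3$ the continuous function $v(x)=C_1V(\omega_x)+C_3|x|^2$ satisfies
\begin{equation}\label{eq:convex}
\|\Phi(x')-\Phi(x)\|^2\le v(x')+v(x)-2v\big((x+x')/2\big),\qquad x,x'\in U .
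\end{equation}
In particular, $v$ is convex. By Alexandrov's theorem, for almost every $x$ the right side is $\mathcal O(|x'-x|^2)$ as $x'\to x$. Since $\Phi$ is bounded, the relatively closed sets
\[
E_i=\{x\in U:\|\Phi(x')-\Phi(x)\|\le i|x'-x|\text{ for all }x'\in U\},\qquad i\ge1,
\]
cover almost all of $U$.

We finish as in Stepanov's theorem. Let $\Phi_i$ be an $i$-Lipschitz extension of $\Phi|_{E_i}$. Then $\|\Phi(x')-\Phi_i(x')\|\le2i\,\mathrm{dist}(x',E_i)$, which is $o(|x'-x|)$ when $x$ is a density point of $E_i$. So $\Phi$ is differentiable at each density point of $E_i$ at which $\Phi_i$ is differentiable. It follows that $\Phi$ is differentiable almost everywhere on $\RR^m$.

By continuity of $\BB$, the set of $\omega$ at which $\BB$ is differentiable along $\mathrm{span}(\zeta_1,\dots,\zeta_m)$ is Borel. In \eqref{eq:series}, condition on $(\xi_j)_{j>m}$. The vector $(\xi_1,\dots,\xi_m)$ has a Lebesgue density, so this set has probability one. Intersecting over $m$ completes the proof.\qed

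\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:pfclt}

Let $\cA$ be the class of all sets $A_{c,\theta,t}$, which includes the pieces. For a signed measure $\nu$ on $\XX$, or a bounded function $\nu$ on $\cA$, put $\|\nu\|_\cA=\sup_{A\in\cA}|\nu(A)|$ and $\mass(\nu)=(\nu(\XX_c))_c$. For $0<\gamma<1/2$, define
\[
\|\nu\|_\gamma^2=|\mass(\nu)|^2+\sum_c\EE_\theta\sup_t\frac{|\nu(A_{c,\theta,t})-\nu(\XX_c)b_{c,\theta}(t)|^2}{\ed{b_{c,\theta}(t)}^{2\gamma}},
\]
with $0/0=0$. Writing $\|g\|_2$ for the $L^2(F)$ norm, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L2}
\|gF\|_\gamma\le C\|g\|_2 .
\end{equation}

The first lemma holds at every $\omega$. It allows the perturbed tuple to be discrete.

\begin{lemma}[Perturbations that preserve the masses]\label{lem:lip}
Let $\|\omega'-\omega\|_\infty\le1$. Let $\tilde F$ be any tuple of probability measures with $\mass(\tilde F)=\mass(F^{\omega'})$, and let $H$ be any barycenter of $\tilde F$. Then
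\[
\|\Rad H-\BB(\omega')\|\le C\|\tilde F-F^{\omega'}\|_\beta .
\]
\end{lemma}

\begin{proof}
Replacing $\omega$ by $\omega'$ changes each $\ed{b_{c,\theta}}$ by a bounded factor. Since $\mass(\tilde F-F^{\omega'})=0$, it changes the right side by a bounded factor. We may therefore assume $\omega'=\omega$, and also that the right side is finite.

\emph{Step 1: growth of the objective.} Abbreviate $u=\Rad\bar F(\theta,s)$, $v=\Rad H(\theta,s)$ and $b=b_{k,\theta}(t)$. Let $\tilde b$ be the analogue of $b$ for $\tilde F$. Put
\[
\ell=|v-b|\,1\{b\text{ lies strictly between }u\text{ and }v\},\qquad
\mathcal D=\sum_k\pi_k\EE_\theta\iint_{I^2}\ell\,\mathrm ds\,\mathrm dt .
\]
The increment of $\tau\mapsto(u+\tau(v-u)-b)_+$ over $[0,1]$ equals its right derivative at zero plus $\ell$. The right derivative of $J((1-\tau)\bar F+\tau H,F)$ at zero is nonnegative. Hence \eqref{eq:hinge}, dominated convergence and \eqref{eq:lower} give
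\begin{equation}\label{eq:growth}
\tfrac12\{J(H,F)-J(\bar F,F)\}\ge\mathcal D\ge C^{-1}\|\Rad H-\Rad\bar F\|^2 .
\end{equation}

\emph{Step 2: comparison of the two objectives.} Since $J(H,\tilde F)\le J(\bar F,\tilde F)$, the left side of \eqref{eq:growth} is at most $\sum_k\pi_k\EE_\theta\iint e\,\mathrm ds\,\mathrm dt$, where
\[
e=(v-b)_+-(u-b)_+-(v-\tilde b)_++(u-\tilde b)_+ .
\]
The number $|e|$ is the length of the intersection of the interval between $u$ and $v$ with the interval between $b$ and $\tilde b$. If $b$ lies strictly between $u$ and $v$, we use $|e|\le|\tilde b-b|$. Otherwise, $|e|\le(|\tilde b-b|-\min\{|u-b|,|v-b|\})_+$. In both cases,
\[
e\le\tfrac12\ell+\big(|\tilde b-b|-\tfrac12|u-b|\big)_++\big(|\tilde b-b|-\tfrac12|v-b|\big)_+ .
\]
Integrating and absorbing $\mathcal D/2$ yields
\begin{equation}\label{eq:Gamma}
\mathcal D\le8R\sum_k\pi_k\EE_\theta\Gamma_{k,\theta},\qquad
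\Gamma_{k,\theta}=\sup_{z\in[0,1]}\int_I\big(|\tilde b_{k,\theta}-b_{k,\theta}|-\tfrac12|z-b_{k,\theta}|\big)_+\mathrm dt .
\end{equation}

\emph{Step 3: reduction to one piece.} Fix $k,\theta,z$, drop $\theta$ from the notation, and let $c$ range over the pieces of $\XX_k$. Choose $t_0\in I$ and $\tau\in[0,1]$ with $z=(1-\tau)b_k(t_0-)+\tau b_k(t_0)$. Put $z_c=(1-\tau)b_c(t_0-)+\tau b_c(t_0)$. The differences $z_c-b_c(t)$ are all nonnegative for $t<t_0$ and all nonpositive for $t\ge t_0$. Thus
\[
|z-b_k(t)|=\sum_cp_c|z_c-b_c(t)| .
\]
Let $\epsilon_c=\sup_t|(\tilde F-F)(A_{c,\theta,t})|/\ed{b_c(t)}^\beta$ and $\eta_c=2\epsilon_c/p_c$. Subadditivity of the positive part and \eqref{eq:upper} bound the integral in \eqref{eq:Gamma} by
\[
\sum_c\frac{p_c}2\int_I\big(\eta_c\ed{b_c}^\beta-|z_c-b_c|\big)_+\mathrm dt
\le C\sum_c\eta_c\int_{N_c}\ed x^{-\beta}\,\mathrm dx,
\]
where $N_c=\{x\in(0,1):|x-z_c|<\eta_c\ed x^\beta\}$.

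Let $\Theta(x)=\int_0^x\ed y^{-\beta}\,\mathrm dy$. Concavity gives $\ed{z_c+\tau(x-z_c)}\ge\tau\ed x$ for $\tau\in[0,1]$. For $x\in N_c$, therefore,
\[
|\Theta(x)-\Theta(z_c)|\le\frac{|x-z_c|}{\ed x^\beta}\int_0^1\tau^{-\beta}\,\mathrm d\tau\le2\eta_c .
\]
Hence $\int_{N_c}\ed x^{-\beta}\mathrm dx\le4\eta_c$, and $\Gamma_{k,\theta}\le C\sum_c\epsilon_c^2$. Because the masses agree, the sum of $\EE_\theta\epsilon_c^2$ over all pieces equals $\|\tilde F-F\|_\beta^2$. The lemma follows from \eqref{eq:growth} and \eqref{eq:Gamma}.
\end{proof}

From now on, $\omega$ is a differentiability point. Let $L_0^2$ be the space of $g\in L^2(F)$ with $\int g\,\mathrm dF_k=0$ for every $k$. Center the $\zeta_j$ on each $\XX_k$ and apply Gram--Schmidt. This gives an orthonormal basis $g_1,g_2,\dots$ of $L^2_0$ consisting of continuous functions. Put $\mathcal S_m=\mathrm{span}(g_1,\dots,g_m)$. Adding a constant on $\XX_k$ to a log-density does not change the tuple. Thus $g\mapsto\BB(\omega+g)$ is differentiable at zero on every $\mathcal S_m$, and its derivatives define a linear map $D:\bigcup_m\mathcal S_m\to\HH$.

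\begin{lemma}[Linearization]\label{lem:lin}
There is $C_\omega<\infty$ such that, for every $m$ and every $\kappa<\infty$, as $t\downarrow0$,
\[
\big\|t^{-1}(\Rad H-\Rad\bar F)-Dg\big\|\le C_\omega\|\nu-gF\|_\beta+o(1).
\]
The remainder is uniform over $g\in\mathcal S_m$ with $\|g\|_2\le\kappa$, over tuples of probability measures $F+t\nu$ with $|\mass(\nu)|\le\kappa$, and over their barycenters $H$. The constant $C_\omega$ depends on neither $m$ nor $\kappa$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the space of vectors $(y_c)$ that sum to zero over the pieces of each $\XX_k$. The map $g\mapsto\mass(gF)$ is continuous from $L_0^2$ onto $\mathcal Y$. Since $\mathcal Y$ is finite-dimensional, this map has a linear right inverse $T:\mathcal Y\to\mathcal S_{m_0}$ for some $m_0$. Fix $T$, and assume without loss of generality that $m\ge m_0$.

The smooth map $(g,y)\mapsto(g,\mass(F^{\omega+g+Ty}-F))$ on $\mathcal S_m\times\mathcal Y$ has the invertible derivative $(g,y)\mapsto(g,\mass(gF)+y)$ at the origin. Put $y=\mass(\nu-gF)$. By the inverse function theorem, for small $t$ there is $y_t=y+\mathcal O(t)$ such that $g_t=g+Ty_t$ satisfies
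\[
\mass(F^{\omega+tg_t})=\mass(F+t\nu).
\]
All remainders here and below are uniform in the stated sense.

For small $t$ we have $\|tg_t\|_\infty\le1$, and the density of $F^{\omega+tg_t}$ with respect to $F$ is $1+tg_t+\mathcal O(t^2)$. Lemma~\ref{lem:lip} and \eqref{eq:L2} give
\[
\|\Rad H-\BB(\omega+tg_t)\|\le Ct\big(\|\nu-gF\|_\beta+\|Ty\|_2\big)+\mathcal O(t^2).
\]
Differentiability on $\mathcal S_m$ gives $\BB(\omega+tg_t)=\Rad\bar F+tDg+tDTy+o(t)$. Finally, $|y|\le\|\nu-gF\|_\beta$, and the operators $T$ and $DT$ do not depend on $m$ or $\kappa$.
\end{proof}

Let $g'\in\Omega$ be centered on each $\XX_k$, and take $F+t\nu=F^{\omega+tg'}$. Then $\|\nu-g'F\|_\beta\to0$ as $t\downarrow0$. For $g'\in\bigcup_m\mathcal S_m$, the lemma with $g=0$ gives
\begin{equation}\label{eq:Dbound}
\|Dg'\|\le C_\omega\|g'F\|_\beta\le CC_\omega\|g'\|_2 .
\end{equation}
So $D$ extends to a bounded operator on $L_0^2$. For general centered $g'\in\Omega$, approximate $g'$ in $L^2_0$ by $g\in\bigcup_m\mathcal S_m$. The lemma, applied to both $g'$ and $-g'$, shows that
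\begin{equation}\label{eq:gateaux}
t^{-1}\{\BB(\omega+tg')-\BB(\omega)\}\to Dg'\qquad(t\to0).
\end{equation}

We next approximate the sampling noise by elements of $\mathcal S_m$. Put $P_m\nu=\sum_{j\le m}\nu(g_j)g_j$, where $\nu(g)=\int g\,\mathrm d\nu$. The class $\cA$ consists of preimages of halfspaces within finitely many pieces, so it is a Vapnik--Chervonenkis class. Hence $\cA_m=\cA\cup\{g_1,\dots,g_m\}$ is Donsker for each $F_k$ \citep[Sections 2.5--2.6]{vw}.

Let $\GG$ be the sum of independent $F_k$-Brownian bridges. The variables $\GG(g_j)$ are independent standard normals, and
\[
\GG_m:=\sum_{j\le m}\GG(g_j)\,g_jF=\EE[\GG\mid\GG(g_1),\dots,\GG(g_m)]\quad\text{on }\cA .
\]
The process $\GG$ takes values in a separable subspace of $\ell^\infty(\cA)$ and is almost surely determined by $(\GG(g_j))_{j\ge1}$. Martingale convergence gives $\|\GG-\GG_m\|_\cA\to0$ almost surely.

Call an array of random variables $Y_{n,m}\ge0$ \emph{negligible} if $\lim_m\limsup_n\mathbb P(Y_{n,m}>\epsilon)=0$ for every $\epsilon>0$.

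\begin{lemma}[Approximation of the noise]\label{lem:noise}
Let $\nu_n=\sum_{k,i}a_{ik}(\delta_{X_{ik}}-F_k)$. Suppose that the coefficients are independent of the sample and that $\EE\sum_{i\le n}a_{ik}^2\le1$ for each $k$.
\begin{enumerate}
\item[(a)] For $0<\gamma<1/2$, both $\EE\|\nu_n\|_\gamma^2$ and $\EE\|\GG_m\|_\gamma^2$ are bounded by a constant that depends only on $\gamma$ and the number of pieces. The bound for $\nu_n$ holds at every $\omega$.
\item[(b)] If $\nu_n\Rightarrow\GG$ in $\ell^\infty(\cA_m)$ for every $m$, then $\|\nu_n-(P_m\nu_n)F\|_\beta$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the standard martingale argument for weighted empirical processes \citep{shorack}. Fix $\theta$ and a piece $\XX_c\subset\XX_k$. Clearly $\EE\nu_n(\XX_c)^2\le1$. Condition on the coefficients and on which observations fall in $\XX_c$. The process $t\mapsto\nu_n(A_{c,\theta,t})-\nu_n(\XX_c)b_{c,\theta}(t)$ then has the law of $Y(b_{c,\theta}(t))$, where
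\[
Y(u)=\sum_{i:X_{ik}\in\XX_c}a_{ik}\big(1\{U_i\le u\}-u\big)
\]
for independent uniform variables $U_i$.

The process $Y(u)/(1-u)$ is a martingale. Doob's inequality gives $\EE\sup_{u\le\delta}Y(u)^2\le8\delta$ for $\delta\le1/2$. Summing over dyadic intervals,
\[
\EE\sup_{0<u\le1/2}\frac{Y(u)^2}{u^{2\gamma}}\le8\sum_{j\ge1}2^{2\gamma(j+1)-j}<\infty .
\]
The range $u\ge1/2$ is symmetric. For $\GG$, the process $Y$ is $\sqrt{p_c}$ times a standard Brownian bridge, and the same argument applies. Conditional Jensen's inequality gives $\EE\|\GG_m\|_\gamma^2\le\EE\|\GG\|_\gamma^2$.

(b) Fix $\gamma\in(\beta,1/2)$. The definition of the norms and Jensen's inequality give
\begin{equation}\label{eq:interp}
\|\nu\|_\beta\le C\|\nu\|_\cA^{1-\beta/\gamma}\|\nu\|_\gamma^{\beta/\gamma}.
\end{equation}
For fixed $m$, the continuous mapping theorem gives
\[
\|\nu_n-(P_m\nu_n)F\|_\cA\Rightarrow\|\GG-\GG_m\|_\cA,\qquad\|(P_m\nu_n)F\|_\gamma\Rightarrow\|\GG_m\|_\gamma .
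\]
The first array is therefore negligible. By the second convergence and part (a),
\[
\limsup_n\mathbb P\big(\|\nu_n-(P_m\nu_n)F\|_\gamma>\kappa\big)\le C/\kappa^2
\]
uniformly in $m$. Now apply \eqref{eq:interp}.
\end{proof}

We can now prove the theorem. By \eqref{eq:Dbound} and Lemma~\ref{lem:noise}(a),
\[
\sum_{j\le m}\|Dg_j\|^2=\EE\Big\|D\sum_{j\le m}\GG(g_j)g_j\Big\|^2\le C_\omega^2\,\EE\|\GG_m\|_\beta^2
\]
is bounded in $m$. Thus $D$ is Hilbert--Schmidt, and $\psi(x)=\sum_jg_j(x)Dg_j$ converges in $L^2(F;\HH)$. It is centered under every $F_k$ and satisfies $Dg=\int\psi g\,\mathrm dF$. Together with \eqref{eq:gateaux}, this proves \eqref{eq:pathwise}.

Take $\nu_n=\sqrt n(\hat F-F)$. For fixed $m$, both $P_m\nu_n$ and $\mass(\nu_n)$ are bounded in probability. Apply Lemma~\ref{lem:lin} with $t=n^{-1/2}$ and $g=P_m\nu_n$, and then Lemma~\ref{lem:noise}(b). This shows that
\begin{equation}\label{eq:negl}
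\big\|\sqrt n(\Rad\bar F_n-\Rad\bar F)-DP_m\nu_n\big\|\quad\text{is negligible.}
\end{equation}
Also, $\EE\|\nu_n(\psi)-DP_m\nu_n\|^2=\sum_{j>m}\|Dg_j\|^2$ for every $n$. Letting $m\to\infty$ gives the expansion in \eqref{eq:clt}. The central limit theorem in Hilbert space gives the limit $Z=\sum_j\GG(g_j)Dg_j$.

By Lemma~\ref{lem:local}, the mean of $\bar F_n$ is $\sum_k\pi_k\int f_k\,\mathrm d\hat F_k$. Its asymptotic covariance $\sum_k\pi_k^2\,\mathrm{Cov}_{F_k}(f_k)$ is nonzero by Assumption~\ref{as:diffuse}. Since the mean is a continuous affine functional on $\HH$, we have $Z\ne0$.

Finally, regard $(X_{i1},\dots,X_{iK})$ as one observation. The paths $F^{\omega+tg}$, with $g\in\Omega$ centered, have scores $\sum_kg(x_k)$. The closed tangent space therefore consists of these sums with $g\in L_0^2$. By \eqref{eq:pathwise}, for each continuous linear functional $\Upsilon$ on $\HH$, the efficient influence function of $\Upsilon(\Rad\bar F)$ is $\sum_k\Upsilon(\psi(x_k))$. An estimator that is asymptotically linear with the efficient influence function is regular and efficient \citep[Lemma 25.23]{vdv}.\qed

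\subsection{Proof of Theorem~\ref{thm:bvm}}\label{sec:pfbvm}

A posterior draw can be represented as
\[
F_k^*=(1-V_k)F_k^\circ+V_kF_k',\qquad F_k^\circ=\sum_iw_{ik}\delta_{X_{ik}} .
\]
Here $(w_{ik})_i\sim\mathrm{Dir}(1,\dots,1)$, $V_k\sim\mathrm{Beta}(\alpha_k(\XX_k),n)$ and $F_k'\sim\mathrm{DP}(\alpha_k)$ are independent of each other and of the data. If $\alpha_k=0$, put $V_k=0$. For the nonparametric bootstrap, put $V_k=0$ and let $(nw_{ik})_i$ be multinomial.

The process $\nu_n^\circ=\sqrt n(F^\circ-\hat F)$ has the form required in Lemma~\ref{lem:noise}. Its coefficients $a_{ik}=\sqrt n(w_{ik}-1/n)$ sum to zero over $i$, and $\EE\sum_ia_{ik}^2$ equals $(n-1)/(n+1)$ or $(n-1)/n$. For both choices of weights, the conditional law of $\nu_n^\circ$ in $\ell^\infty(\cA_m)$ converges in probability to that of $\GG$, by the exchangeable bootstrap theorem for Donsker classes \citep{pw}. Hence $\nu_n^\circ\Rightarrow\GG$ unconditionally, and Lemma~\ref{lem:noise}(b) applies.

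Lemma~\ref{lem:noise}(a) with $n=1$ shows that $\int\|\delta_x\|_\beta\,\mathrm dF<\infty$. Since $\alpha_k$ has a bounded density with respect to $F_k$, we have $\EE\|F_k'\|_\beta\le\EE\int\|\delta_x\|_\beta\,\mathrm dF_k'<\infty$. Also, $V_k=\mathcal O_P(1/n)$ and $\|F_k^\circ\|_\beta=\mathcal O_P(1)$. Therefore
\[
\big\|\sqrt n(F^*-F)-\nu_n-\nu_n^\circ\big\|_\beta=o_P(1).
\]
Apply Lemma~\ref{lem:lin} with $g=P_m\nu_n+P_m\nu_n^\circ$, and combine it with \eqref{eq:negl}. Under the joint law of the data and the draw, the array
\[
Y_{n,m}=\Big\|\sqrt n(\Rad\bar F^*-\Rad\bar F_n)-\sum_{j\le m}\nu_n^\circ(g_j)Dg_j\Big\|
\]
is negligible. By Markov's inequality, so is $\EE[\min(Y_{n,m},2)\mid\text{data}]$.

For fixed $m$, the conditional law of the finite sum converges in probability to the law of $\sum_{j\le m}\GG(g_j)Dg_j$. This last sum tends to $Z$ in $L^2$ as $m\to\infty$. The triangle inequality for the bounded Lipschitz metric proves the first claim.

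Since $Z$ is a nonzero centered Gaussian element, the distribution function of $\|Z\|$ is continuous, and it is strictly increasing on $[0,\infty)$. Thus $\sqrt n\,r_n$ converges in probability to the $\tau$-quantile of $\|Z\|$. The coverage statement follows from \eqref{eq:clt}.\qed

\subsection{Proof of Corollary~\ref{cor:lik}}\label{sec:pflik}

By Theorem~\ref{thm:clt}, the Hilbert space central limit theorem and independence, the pair $\sqrt n(\Rad\bar F_n-\Rad\bar F,\ \Rad\hat G-\Rad G)$ has a centered Gaussian limit in $L^1\times L^1$. In \eqref{eq:hinge}, the only nonlinear term is the integral of $x_+$, where $x(\theta,s,t)=\Rad\bar F(\theta,s)-\Rad G(\theta,t)$.

On the set where $\Rad G(\theta,t)\in\{0,1\}$, almost surely $\Rad\hat G=\Rad G$ almost everywhere. There the empirical integrand is either $\Rad\bar F_n(\theta,s)$ or zero, so it is linear.

Let $E$ be the remaining set of $(\theta,s,t)$. The support of $\theta\sharp G$ is an interval, so $\Rad G(\theta,\cdot)$ takes each value in $(0,1)$ at most once. Hence $x\ne0$ almost everywhere on $E$. By dominated convergence, the functional $y\mapsto\int_Ey_+$ on $L^1$ has the linear G\^ateaux derivative $y\mapsto\int_E1\{x>0\}y$ at $x$. The functional is Lipschitz, so this is a Hadamard derivative. The delta method, applied first to $\SW_2^2$ and then to the exponential, proves the claim.\qed

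\subsection{Proof of Proposition~\ref{prop:explicit}}\label{sec:pfexplicit}

Since $\rho$ is symmetric, $q_\theta=\chi_a(\theta)Q_\rho$ in \eqref{eq:proj}. The quantile function of $\theta\sharp S\sharp\mu$ is $|S\theta|Q_\rho$. By sign symmetry, \eqref{eq:fixed} says that $\EE_\theta[\chi_a\theta\theta^\top/|S\theta|]$ is $1/d$ times the identity. Expanding squares shows that $J(H,F)$ and
\[
\EE_\theta\Big[\frac{\chi_a(\theta)}{|S\theta|}\,W_2^2(\theta\sharp H,\theta\sharp S\sharp\mu)\Big]
\]
both equal $d^{-1}\int|x|^2\mathrm dH-2\,\EE_\theta[\chi_a\int_0^1Q_{\theta\sharp H}Q_\rho]$ up to constants. The weight $\chi_a/|S\theta|$ is positive, so $S\sharp\mu$ is the unique minimizer.

Writing a standard Gaussian vector in polar coordinates gives
\begin{equation}\label{eq:moments}
\EE_\theta|\theta_k|\theta_j^2=s_0\frac{1+\delta_{jk}}{d+1},\qquad
\sum_k\EE_\theta|\theta_k|\theta_i^2\theta_j^2=s_0\frac{(d+2)+(2d+3)\delta_{ij}}{(d+1)(d+3)} .
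\end{equation}
The first identity shows that $s_j=s_0$ solves \eqref{eq:fixed} at $a=\mathbf 1$. The second shows that the derivative of \eqref{eq:fixed} in $(\log s_i)_i$ is invertible there. By the implicit function theorem, the solution extends smoothly, and the matrix $N=(\partial\log s_j/\partial a_k)_{jk}$ satisfies
\[
\{(d+2)\mathbf 1\mathbf 1^\top+(2d+3)\mathrm{Id}\}N=(d+3)(\mathbf 1\mathbf 1^\top+\mathrm{Id}).
\]
Its solution is $N=\{\mathbf 1\mathbf 1^\top+(d+3)\mathrm{Id}\}/(2d+3)$, which is \eqref{eq:true}.\qed

\subsection{Proof of Theorem~\ref{thm:exception}}\label{sec:pfexception}

Assumption~\ref{as:diffuse} holds because $\max_k|\theta_k|\ge1/\sqrt3$. For $0\le\epsilon\le1/2$, let
\[
\mu_\epsilon=(1-\epsilon)\,\mathrm{Unif}(\mathbb S^2)+\epsilon\,\mathrm{Unif}(B_1).
\]
The law $\rho_\epsilon$ of its first coordinate has density $\{1+\epsilon g(x)\}/2$ on $[-1,1]$, where $g(x)=(1-3x^2)/2$. For $d=3$ we have $s_0=1/2$. By Proposition~\ref{prop:explicit}, the barycenter $\bar F_\epsilon$ of $(\rho_\epsilon,\rho_\epsilon,\rho_\epsilon)$ is the image of $\mu_\epsilon$ under $x\mapsto x/2$. The case $\epsilon=0$ is $\omega=0$.

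Each predictor has one piece, so the masses in Lemma~\ref{lem:lip} agree automatically. The log-densities are bounded uniformly in $\epsilon$. Lemmas~\ref{lem:lip} and~\ref{lem:noise}(a) therefore give
\begin{equation}\label{eq:unif}
n\,\EE_\epsilon\|\Rad\bar F_n-\Rad\bar F_\epsilon\|^2\le C,\qquad0\le\epsilon\le1/2 .
\end{equation}
This proves boundedness in probability.

Consider the continuous affine functional $\Upsilon(H)=\int(|x|^2-1/4)^2\,\mathrm dH\ge0$. It satisfies $\Upsilon(\bar F_\epsilon)=\kappa\epsilon$ for some $\kappa>0$. Suppose that a Gaussian limit exists along a subsequence under $\epsilon=0$. Then $\sqrt n\,\Upsilon(\bar F_n)$ has a nonnegative Gaussian limit, so it converges in probability to a constant $y$.

Fix $u>0$. Since $|g|\le1$, the likelihood ratio of $\epsilon=u/\sqrt n$ to $\epsilon=0$ has second moment at most $(1+u^2/n)^{3n}\le e^{3u^2}$. By contiguity, $\sqrt n\,\Upsilon(\bar F_n)\to y$ in probability under $\epsilon=u/\sqrt n$ as well, along the same subsequence. Then \eqref{eq:unif} and Fatou's lemma give $(y-\kappa u)^2\le C$, with $C$ independent of $u$. This is false for large $u$.\qed

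\subsection{Proof of Theorem~\ref{thm:unroll}}\label{sec:pfunroll}

(i) Near a tie-free limit, the ranks are constant. By \eqref{eq:grad}, the unrolled derivative $u^t$ of $z_i$ in $a_k$ eventually satisfies
\[
u^{t+1}=(\mathrm{Id}-\eta\Sigma_L)u^t+\eta\,y_{ik}/d .
\]
This is a contraction with fixed point $\dot z_{ik}$.

An Adam step is $-\eta\hat m^t/(\sqrt{\hat v^t}+\epsilon)$ coordinatewise, where $\hat m^t$ and $\hat v^t$ are normalized exponential averages of the gradients and of their squares. Convergence of the iterates forces the gradients, and hence $\hat m^t$ and $\hat v^t$, to tend to zero. If the unrolled derivatives converge, then the derivatives of the gradients converge to some $\dot h$, and so do the derivatives of $\hat m^t$. The derivatives of $\sqrt{\hat v^t}$ are bounded, by the Cauchy--Schwarz inequality. The derivative of the step thus tends to $-\eta\dot h/\epsilon$, which must vanish. By \eqref{eq:grad}, $\dot h=0$ identifies the limit as $\dot z_{ik}$.

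(ii) As observed by \citet{tanguy}, a discretized sliced objective is a minimum of quadratics, one for each assignment of ranks. At a global minimizer, every assignment compatible with the order of the projections gives a quadratic that is minimized there. So \eqref{eq:grad} vanishes for every such assignment.

Almost surely, the sample values are distinct and all coordinates of the directions are nonzero. Since $M\le n$, the averages of $\hat Q_{k,\theta^l}$ over consecutive intervals of length $1/M$ are strictly increasing. Exchanging the ranks of two tied atoms would therefore change \eqref{eq:grad}, which is impossible. Thus $z$ is tie-free. Equation \eqref{eq:grad} also gives $|z_i|\le r\|\Sigma_L^{-1}\|_{\rm op}$. Since $d\Sigma_L\to\mathrm{Id}$, the atoms eventually lie in a fixed ball, which we take to contain $B_R$.

On distributions in this ball, the discretized objective converges uniformly to $J(\cdot,F)$, almost surely. Indeed, its integrand is uniformly Lipschitz in $\theta$, and the empirical laws of the directions and of the samples converge weakly. The barycenter is unique and is a weak limit of uniform distributions on $M$ atoms. Compactness now gives $H_z\Rightarrow\bar F$, where $\bar F$ is the image of $\mu$ under $x\mapsto s_0x$.

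The empirical law of the pairs $(\theta^l,z_i)$ converges to the law of $(\theta,X)$, with $\theta$ uniform and $X\sim\bar F$ independent. The projections of $\bar F$ are atomless. Hence, whenever $(\theta^l,z_i)\to(\theta,x)$, we have $r_{il}/M\to u:=\Rad\bar F(\theta,\theta^\top x)$. For almost every $(\theta,x)$, the number $u$ lies in $(0,1)$, is a continuity point of $Q_\rho$, and satisfies $Q_\rho(u)=\theta^\top x/s_0$. At such points, the interval average in \eqref{eq:grad} converges to $|\theta_k|\theta^\top x/s_0$.

All these quantities are bounded. Put $v=\EE X_1^2$, so that $\EE XX^\top=v\,\mathrm{Id}$. The extended continuous mapping theorem and \eqref{eq:moments} give
\[
\frac1M\sum_i\dot z_{ik}z_i^\top\ \to\ \frac1{s_0}\EE\big[|\theta_k|\,\theta\theta^\top XX^\top\big]=\frac{v}{d+1}\big(\mathrm{Id}+\mathbf e_k\mathbf e_k^\top\big).
\]
The derivative of $\frac12\log\int x_j^2\,\mathrm dH_z$ along $(\dot z_{ik})_i$ is the $(j,j)$ entry of the left side divided by $\int x_j^2\,\mathrm dH_z$. The denominator tends to $v$, which proves \eqref{eq:wrong}. For the true barycenter, $\frac12\log\int x_j^2\,\mathrm d(S\sharp\mu)$ equals $\log s_j$ plus a constant, so its derivative is \eqref{eq:true}.\qed

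\end{document}
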